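# A Max-Flow Formula for On-Line Learning in Multi-Agent Systems with Local Decision Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with private decision rules and separate data streams must tune their rules so that the sum predicts well. We determine how accurately this can be done on an arbitrary network with arbitrary link capacities. For the quadratic cost and inputs of at least logarithmic length, the minimax excess risk is a weighted average of inverse square roots of maximum flows. The formula holds up to universal constants once every cut can carry as many examples as there are agents, and up to one logarithmic factor before that. The lower bound counts bits and applies to all interactive protocols. The upper bound is attained by a one-pass algorithm that multicasts examples along random trees. In particular, $N$ equally weighted agents with $B$-bit inputs need $\Theta(NB/\epsilon^2)$ bits to reach excess risk $\epsilon$, on every connected graph.**

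***Keywords*—online statistical learning; distributed learning algorithm; communication complexity; maximum flow**

## I. Introduction

Bianchi, Clémençon, Morral and Jakubowicz [1] introduced a form of distributed classification in which agents do not seek a consensus. Each agent has its own data and its own family of decision rules, and the network predicts by adding the local decisions. To improve its rule, an agent needs to know how the other rules behave on the same inputs. Their algorithm, OLGA, therefore sends each input to a random subset of the agents. They quantify how its accuracy deteriorates as the throughput decreases, and they ask for hierarchical versions that do not need a complete graph.

That analysis concerns one algorithm. A different protocol might compress the inputs, exchange summaries of the rules, or use interaction to communicate far less. We ask for the best accuracy that *any* protocol can achieve on a *given* network.

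Let $\alpha_v$ be the weight of agent $v$. Let $\lambda_{vw}$ be the maximum flow between agents $v$ and $w$, and $\mu_v$ the maximum flow of fresh data into $v$, both in examples per unit of time. We show that the minimax excess risk at time $T$ is governed by

$$\Phi_T=\sum_{v}\frac{\alpha_v}{\sqrt{1+T\mu_v}}+\sum_{v\neq w}\frac{\alpha_v\alpha_w}{\sqrt{1+T\lambda_{vw}}}.\tag{1}$$

Each flow in (1) is computed as if it had the whole network to itself. The upper bound says that competition for the links costs only a constant factor. The lower bound says that, in the worst case, no encoding does substantially better than moving raw examples.

Earlier work treats different problems. For consensus optimization, the network usually enters through a spectral gap [2], [3]. Closest in spirit is Tyurin [4], who uses Gomory–Hu trees and tree packings for the stochastic optimization of a shared parameter under bandwidth constraints. Cut arguments also give topology-dependent bounds for function computation [5]. Lower bounds in bits for statistical estimation are known in blackboard and two-party models [6]–[8], and we borrow the use of Fisher information from that literature. Learning with limited attribute observation [9], [10] corresponds to counting evaluations of the local rules, with no network and no coding. In networked information aggregation [11], [12], agents see different features of the same examples and pass on their predictions. To our knowledge, no lower bound for general protocols was known in the setting of [1], even on the complete graph.

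One of our tools, Lemma 2, concerns sums of index functions. It is closely related to the lifting theorem of [13] and to the variance arguments of [14], [15]. We give a direct proof of the form we need.

Section II sets out the model and Section III describes the algorithm. Section IV states the main results, and Section V specializes them to the throughput constraint of [1]. Section VI concludes. Proofs are in the Appendix.

## II. Background

Throughout, $c,C,c_1,C_0$ are positive universal constants and $\log$ is in base 2. For numbers $\alpha_v$ indexed by agents, $\alpha(S)=\sum_{v\in S}\alpha_v$.

### A. Objective

The pair $(X,Y)$ has an unknown law $P$ on $\{0,1\}^B\times\{-1,+1\}$. There is a set $\mathcal V$ of $N\ge2$ agents, with weights $\alpha_v\geq0$ summing to one. Agent $v$ holds a map $\psi_v:\{0,1\}^B\to\mathbb R^{d_v}$ with $\|\psi_v(x)\|\le1$, which the other agents do not know. The local and global rules are

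$$h_v(x,\theta_v)=\langle\theta_v,\psi_v(x)\rangle,\qquad H(x,\boldsymbol\theta)=\sum_v h_v(x,\theta_v),\qquad \|\theta_v\|\le\alpha_v .$$

As in [1], the risk is $R(\boldsymbol\theta)=\frac12\mathbb E[(Y-H(X,\boldsymbol\theta))^2]$. A *problem* is a choice of $P$ and of the maps $\psi_v$, of any finite dimensions. The mixture of experts of [1] is the case $\psi_v(x)\in\{-1,+1\}$.

### B. Distributed Learning

Agent $v$ receives $a_v\in\{0,1,2,\dots\}$ independent examples per unit of time. The horizon is an integer $T$, and $n=Ta(\mathcal V)\ge1$ is the total sample size. Each undirected link $e$ has a capacity of $\tau_e$ bits per unit of time. The network and the numbers $\alpha_v,a_v,B,T$ are known to all. Relays ($\alpha_v=a_v=0$) and data servers ($\alpha_v=0$) are allowed.

A *protocol* has access to a common random string and runs for any finite number of rounds. In each round, each endpoint of each link sends a word from a prefix-free code, possibly the code containing only the empty word. The code is determined by the common string and the earlier words on that link, so silence carries no free information. At the end, agent $v$ outputs $\hat\theta_v$ with $\|\hat\theta_v\|\le\alpha_v$. Memory and computation are unrestricted. As in [1], latency is ignored and traffic is measured in expectation.

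A protocol is *admissible* if, on every problem, each link $e$ carries at most $T\tau_e$ bits in expectation. The minimax excess risk is

$$\mathcal E_T^*=\inf_{\text{admissible protocols}}\ \sup_{\text{problems}}\Big(\mathbb E R(\hat{\boldsymbol\theta})-\min_{\boldsymbol\theta}R(\boldsymbol\theta)\Big).$$

Let $\tau(S)$ be the total capacity of the links leaving $S\subset\mathcal V$. The flows in (1) are

$$\lambda_{vw}=\min_{S:\,v\in S,\,w\notin S}\frac{\tau(S)}B,\qquad \mu_v=\min_{S:\,v\in S}\Big(a(S)+\frac{\tau(S)}B\Big),$$

with $\lambda_{vv}=\infty$. The following assumption is in force throughout.

**Assumption 1.** *$B\ge C_0\log(2Nn)$, where $C_0$ is a sufficiently large universal constant.*

**Remark 1.** (ON THE INPUT LENGTH.) Some condition of this kind is necessary. If $n$ is much larger than $2^B$, the agents can pool all their data cheaply by exchanging histograms.

## III. The On-Line Learning Multicast Algorithm

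The algorithm sends each retained example along a tree, so that one transmission serves many pairs of agents. The trees come from a theorem of Bang-Jensen, Frank and Jackson [16]; see [17] for a polynomial-time version.

*In a digraph with integer capacities and root $r$, suppose that the in-capacity of every $v\ne r$ is at least its out-capacity. Then, for every integer $J$, there are $J$ out-trees rooted at $r$, not necessarily spanning, which together respect the capacities, and such that each $v$ lies in at least $\min(J,\mathrm{maxflow}(r,v))$ of them.*

Fix $\Lambda>0$ and give both directions of link $e$ the capacity $\lfloor J\tau_e/(B\Lambda)\rfloor$. Choose one of the $J$ trees uniformly, and let $J\to\infty$ along a subsequence. This yields the following.

**Lemma 1.** *For all $r\in\mathcal V$ and $\Lambda>0$, there is a random tree $\mathcal T\ni r$ with*
$$\mathbb P\{v\in\mathcal T\}\ge\min(1,\lambda_{vr}/\Lambda),\qquad \mathbb P\{e\in\mathcal T\}\le 2\tau_e/(B\Lambda).$$

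**The root.** Choose $r$ so that the rates $\ell_v=\min(\lambda_{vr},\mu_r)$ satisfy

$$\sum_v\alpha_v(1+T\ell_v)^{-1/2}\le\Phi_T.\tag{2}$$

Such a root exists, because (2) holds on average when $r$ is drawn with probabilities $\alpha_r$. By the max-flow min-cut theorem, there is a flow of value $\mu_r$ into $r$ in which link $e$ carries at most $\tau_e/B$ and agent $u$ injects $\pi_ua_u$, with $\pi_u\in[0,1]$. Decompose it into paths.

**The hierarchy.** Call $v$ *active* if $\alpha_v>0$ and $T\ell_v\ge1$. The other agents relay messages and output zero. If the active agents weigh less than $1/2$, everyone outputs zero.

Otherwise, let $W_0$ be the list of active agents in decreasing order of $\ell_v$. For $q=1,2,\dots$, until the list is exhausted, let $G_q$ be the shortest initial segment of $W_{q-1}$ that carries at least half of its weight. Set

$$W_q=W_{q-1}\setminus G_q,\qquad \Lambda_q=\min_{v\in G_q}\ell_v,\qquad p_{q,v}=\min(1,\ell_v/\Lambda_q),\qquad \nu_q=2^{-q-3}\Lambda_q/\mu_r .$$

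Level $q$ handles the interactions of $G_q$ with itself and with the less well connected agents of $W_q$. The step sizes $\gamma_v$ are given in the Appendix.

**Algorithm 1**

**Initialize:** $\theta_v=0$ for all $v$.

**Update:** For each example $(X,Y)$, arriving at an agent $u$, do the following. All random choices use the common string.

1. **Level selection.** Choose level $q$ with probability $\pi_u\nu_q$. With the remaining probability, discard the example.
2. **Multicast.** Send the example to $r$ along a path from $u$, drawn in proportion to its flow. Then send it along a tree drawn from Lemma 1 with $\Lambda=\Lambda_q$. Subsample the agents of $W_{q-1}$ in the tree, so that $v$ is *selected* with overall probability $p_{q,v}$.
3. **Aggregation.** Each selected $v$ rounds $h_v(X,\theta_v)/p_{q,v}$, independently and without bias, to an adjacent multiple of $\alpha(G_q)/N$. The sums over $G_q$ and over $W_q$ are accumulated towards $r$ and sent back. Let $A$ be the first sum minus $Y\mathbb I\{q=1\}$, and let $A'$ be the second sum.
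4. **Local descent.** Set $\zeta_v=A+A'$ for $v\in G_q$, and $\zeta_v=A/p_{q,v}$ for selected $v\in W_q$. Each of these agents replaces $\theta_v$ by the projection of $\theta_v-\gamma_v\zeta_v\psi_v(X)/\nu_q$ onto its ball.

**Output:** The average of the values of $\theta_v$ just before each arrival, weighted by the corresponding $\pi_u$.

## IV. Performance Analysis

**Theorem 1.** (UPPER BOUND) *Algorithm 1 sends at most $\tau_e$ bits in expectation over each link $e$ in each unit of time. On every problem, its expected excess risk is at most $C\Phi_T$.*

**Theorem 2.** (MAX-FLOW FORMULA) *Consider any network, capacities, weights and arrival rates.*

*(a) If $T\mu_v\ge N$ and $T\lambda_{vw}\ge N$ for all $v\ne w$, then*
$$c\,\Phi_T\le\mathcal E_T^*\le C\,\Phi_T.$$

*(b) For every $T$,*
$$\frac{c\,\Phi_T}{\min\{\mathsf s,\ \log(4/\Phi_T)\}}\le\mathcal E_T^*\le C\,\Phi_T,$$
*where $\mathsf s$ is the number of intervals $[2^j,2^{j+1})$ that contain one of the numbers $1+T\mu_v$ or $1+T\lambda_{vw}$, $v\neq w$.*

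*The lower bounds hold even if the agents receive all their data at the start.*

**Remark 2.** (ON THE TOPOLOGY.) Take equal weights, arrival rates and link capacities. Then $\mathsf s$ is bounded on connected graphs of bounded degree, and all such graphs have the same minimax rate. A path is as good as an expander, although their spectral gaps differ by a factor of order $N^2$. The global minimum cut does not determine the rate either. A set of weight $s\le1/2$ behind a bottleneck of flow $\lambda$ contributes only about $s/\sqrt{1+T\lambda}$ to (1).

The main difficulty in the lower bound is to obtain the factor $B$ when the parameters have few coordinates, both sides of a cut hold data, and any rule can be evaluated at synthetic inputs. We use rules whose mutual correlations are confined to a hidden sparse set, which supports $P$. We then show that $K$ bits across a cut carry no more Fisher information about a correlation than $O(1+K/B)$ shared examples. For part (a), a single random problem does this for a whole nested family of minimum cuts.

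## V. A Constraint on the Total Throughput

In [1], each agent receives one example per unit of time and only the total traffic is limited. In this case the bounds match at every horizon.

**Corollary 1.** (THROUGHPUT AND ACCURACY) *Let $\alpha_v=1/N$ and $a_v=1$, on any connected graph. Among protocols that send at most $\tau T$ bits in total, in expectation, the minimax excess risk is within universal constants of*
$$\frac1{\sqrt{NT}}+\Big(1+\frac{\tau T}{NB}\Big)^{-1/2}.$$
*When the second term is the larger one and exceeds $C/N$, the lower bound already holds with one fixed $\pm1$-valued expert per agent.*

Given enough data, a small excess risk $\epsilon$ therefore costs $\Theta(NB/\epsilon^2)$ bits. Attaining the centralized rate uniformly over problems requires $\tau$ of order $N^2B$.

**Remark 3.** (COMPARISON WITH OLGA.) The sampling probability $p$ of [1] corresponds to $\tau=pN(N-1)B$. The optimal rate at this throughput is $(1+pNT)^{-1/2}$. OLGA, started at zero and projected onto the balls, has worst-case excess risk at least $1/(8\sqrt T)$ for every $p$. To see this, let $Y=1$, let $X$ be uniform on $k=16T$ points, and let every $\psi_v(x)$ be the $x$-th basis vector. Each $\theta_v$ then has at most $T$ nonzero coordinates, so the excess risk is at least $k^{-1/2}-1/(2k)-\sqrt T/k$.

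## VI. Conclusion

The tradeoff between throughput and accuracy observed in [1] is, in the minimax sense, a property of the learning problem. On any network it is described by the maximum flows in (1), and a one-pass hierarchical algorithm attains it. We have not determined whether the logarithmic factor in Theorem 2(b) is needed for short horizons on networks with many scales of connectivity. Other cost functions and the effect of latency also remain open.

## Appendix - Technical details

### Proof of Theorem 1

*Inactive agents.* By (2), their total weight $\alpha_0$ is at most $\sqrt2\,\Phi_T$. If $\alpha_0>1/2$, the zero output has excess risk at most $1/2<\alpha_0$. Otherwise, setting their parameters to zero changes any risk by at most $2\alpha_0$. It therefore suffices to compete with parameters supported on $W_0$.

We have $\alpha(G_1)\ge1/4$ and $\alpha(G_q)\le2^{1-q}$. Also, by (2),
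$$\phi:=\sum_{v\in W_0}\alpha_v(T\ell_v)^{-1/2}\le\sqrt2\,\Phi_T .$$

*Traffic.* Since $\sum_q\nu_q\le1/8$, sending examples to $r$ loads link $e$ by at most $(B+1)\tau_e/(8B)\le\tau_e/4$ per unit of time.

We have $1/p_{q,v}\le T\mu_r\le n$ and $\alpha(W_{q-1})\le2\alpha(G_q)$. So every partial sum in step 3 equals $\alpha(G_q)/N$ times an integer of absolute value at most $3nN$. By Assumption 1, the example and the four integers sent over a tree link take at most $2B$ bits. Level $q$ occurs $\mu_r\nu_q$ times per unit of time on average. The trees therefore load $e$ by at most
$$\sum_q2^{-q-3}\Lambda_q\cdot\frac{2\tau_e}{B\Lambda_q}\cdot2B\le\frac{\tau_e}2 .$$

*Mean of the updates.* Write $H_S=\sum_{v\in S}h_v(X,\theta_v)$ and $A_q=H_{G_q}-Y\mathbb I\{q=1\}$. For $v\in G_q$,
$$\nabla_vR=\mathbb E[(A_q+H_{W_q})\psi_v(X)]+\sum_{q'<q}\mathbb E[A_{q'}\psi_v(X)].$$
The first term is the mean of $\zeta_v\psi_v(X)$ at level $q$. The term indexed by $q'$ is its mean at level $q'$, where $\zeta_v=0$ if $v$ is not selected.

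Number the arrivals $k=1,\dots,n$. Let $\boldsymbol\theta_k$ be the parameter before arrival $k$ and $\pi_{(k)}$ the weight of that arrival, so that $\sum_k\pi_{(k)}=T\mu_r$. Let $Z_{k,v}=\zeta_v\psi_v(X)/\nu_q$, or zero if $v$ makes no update. Then
$$\mathbb E[Z_{k,v}\mid\text{past}]=\pi_{(k)}\nabla_vR(\boldsymbol\theta_k).$$

*Second moments.* Put $P_q=\sum_{v\in W_{q-1}}\alpha_vp_{q,v}^{-1/2}$. The last agent of $G_q$ and the agents of $W_q$ have $\ell_v\le\Lambda_q$, and together they carry at least half the weight of $W_{q-1}$. Hence $\alpha(G_q)\le2\phi\sqrt{T\Lambda_q}$ and
$$P_q\le3\phi\sqrt{T\Lambda_q}.$$

Rounding changes each sum by at most $\alpha(G_q)$. At level $q$ we thus have $|A|\le6\alpha(G_q)$, and Minkowski's inequality gives $\|A'\|_{L^2}\le P_q$. It follows that $\|\zeta_v\|_{L^2}\le\beta_{q,v}$, where $\beta_{q,v}$ equals $7P_q$ on $G_q$, equals $6\alpha(G_q)p_{q,v}^{-1/2}$ on $W_q$, and is zero elsewhere. Moreover,
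$$\sum_v\alpha_v\beta_{q,v}\le13\,\alpha(G_q)P_q\le78\cdot2^{-q}\phi\sqrt{T\Lambda_q}.\tag{3}$$
With $\beta_v^2=\sum_q\beta_{q,v}^2/\nu_q$, we obtain $\mathbb E\|Z_{k,v}\|^2\le\pi_{(k)}\beta_v^2$.

*Conclusion.* Take $\gamma_v=\alpha_v/(\beta_v\sqrt{T\mu_r})$. Projections are nonexpansive, so the usual telescoping argument gives, for $\|\theta_v\|\le\alpha_v$,
$$\sum_k\langle Z_{k,v},\theta_{k,v}-\theta_v\rangle\le\frac{\alpha_v^2}{2\gamma_v}+\frac{\gamma_v}2\sum_k\|Z_{k,v}\|^2 .$$
Take expectations and sum over active $v$. Using the convexity of $R$, the bound $\beta_v\le\sum_q\beta_{q,v}/\sqrt{\nu_q}$, and (3), we get
$$\mathbb ER(\hat{\boldsymbol\theta})-R(\boldsymbol\theta)\le\frac{\sum_v\alpha_v\beta_v}{\sqrt{T\mu_r}}\le78\sqrt8\,\phi\sum_{q\ge1}2^{-q/2}\le C\Phi_T.\qquad\blacksquare$$

### A two-party lemma

**Lemma 2.** *Two players have independent inputs. The first input determines independent pointers $J_1,\dots,J_q$, where $J_j$ is uniform on a finite set $A_j$ of size at least $L\ge64$. The second determines independent centered variables $U_j(x)\in[-1,1]$, for $j\le q$ and $x\in A_j$. If $\Pi$ is the transcript of a deterministic protocol using at most $K\ge1$ bits, then*
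$$\mathbb E\Big[\mathbb E\Big[\sum_jU_j(J_j)\,\Big|\,\Pi\Big]^2\Big]\le\frac{8K}{\log L}+\frac{18q^2K}{L^{1/4}}.$$

*Proof.* Each event $\{\Pi=\pi\}$ is a rectangle, so the inputs remain independent given $\Pi$. The entropy of $\Pi$ is at most $K\ln2$ nats.

Let $p_j(x)=\mathbb P\{J_j=x\mid\Pi,J_{<j}\}$. Call $x$ *heavy* if $p_j(x)>L^{-1/2}$, and *light* otherwise. Let $p_j^\circ$ be the restriction of $p_j$ to the light points, so that $\|p_j^\circ\|_2^2\le L^{-1/2}$. Split $u_j=U_j(J_j)$ as $u_j^\circ+u_j^\bullet$, according to whether $J_j$ is light or heavy.

The function $z\ln z-z+1$ is nonnegative, and it is at least $z(\ln L)/4$ for $z\ge\sqrt L$. The divergence of $p_j$ from the uniform law is therefore at least $(\ln L)/4$ times its heavy mass. By the chain rule,
$$\sum_j\mathbb P\{J_j\text{ is heavy}\}\le\frac{4I(J;\Pi)}{\ln L}\le\frac{4K}{\log L}.\tag{4}$$

Next, let $z_j=\mathbb E[u_j^\circ\mid\Pi,U,J_{<j}]=\langle p_j^\circ,U_j\rangle$. For a fixed vector $p$ with $\|p\|_2^2\le L^{-1/2}$, Hoeffding's lemma implies $\mathbb E\exp(\sqrt L\langle p,U_j\rangle^2/4)\le\sqrt2$. Given $\Pi=\pi$ and $J_{<j}$, the second input has its prior law conditioned on an event of probability at least $\mathbb P\{\Pi=\pi\}$. Jensen's inequality gives
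$$\mathbb E[z_j^2\mid\Pi=\pi,J_{<j}]\le4L^{-1/2}\ln\big(\sqrt2/\mathbb P\{\Pi=\pi\}\big),$$
and hence
$$\mathbb Ez_j^2\le5KL^{-1/2}.\tag{5}$$

Let $\bar U_j(x)=\mathbb E[U_j(x)\mid\Pi,U_{>j}]$. Pinsker's inequality and the independence of the entries give $\mathbb E\|\bar U_j\|_2^2\le2I(U_j;\Pi\mid U_{>j})\le2K$. For $j<l$, conditioning on $(\Pi,J,U_{>j})$ shows that
$$|\mathbb Eu_j^\circ u_l|\le\mathbb E\big[|\bar U_j(J_j)|\,\mathbb I\{J_j\text{ is light}\}\big]=\mathbb E\sum_xp_j^\circ(x)|\bar U_j(x)|\le\sqrt{2K}\,L^{-1/4}.$$
Conditioning on $(\Pi,U,J_{<l})$ and using (5) shows that
$$|\mathbb Eu_j^\bullet u_l^\circ|=|\mathbb Eu_j^\bullet z_l|\le\sqrt{5K}\,L^{-1/4}.$$
Now $u_j^\bullet u_l^\bullet=u_ju_l-u_j^\circ u_l-u_j^\bullet u_l^\circ$ and $\mathbb Eu_ju_l=0$. Together with (4), this gives
$$\mathbb E\Big(\sum_ju_j^\bullet\Big)^2\le\frac{4K}{\log L}+4q^2\sqrt K\,L^{-1/4}.$$

Finally, $\mathbb E[\sum_ju_j^\circ\mid\Pi]=\mathbb E[\sum_jz_j\mid\Pi]$ has second moment at most $5q^2KL^{-1/2}$. The inequality $(a+b)^2\le2a^2+2b^2$ completes the proof. $\blacksquare$

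### A lower bound for a family of cuts

A *configuration* consists of:

- disjoint sets of agents $D_1,\dots,D_I$, called *teams*, with weights $s_i=\alpha(D_i)>0$;
- sets $S_i\supset D_i$ and numbers $m_i\in[1,n+1]$;
- a set $D_0$ disjoint from every $S_i$.

It must be of one of two types:

- *label type:* $D_0=\emptyset$, and $Ta(S_i)\le m_i$ for all $i$;
- *expert type:* $\alpha(D_0)\ge1/2$.

It must also satisfy one of two conditions:

- (A) the teams are singletons and $\sum_i1/m_i\le1$;
- (B) $S_i=D_i$ for all $i$.

Set $\Psi=\sum_is_i/\sqrt{m_i}$. Let $K_i$ be the number of bits sent over the links leaving $S_i$, in either direction.

**Proposition 1.** *Suppose that a protocol satisfies, on every problem,*
$$\sum_i\frac{s_i}{\sqrt{m_i}}\cdot\frac{\mathbb EK_i}{Bm_i}\le\Psi.\tag{6}$$
*Then its worst-case expected excess risk is at least $c_1\Psi$.*

The label-type configuration $D_1=S_1=\mathcal V$, $m_1=n+1$ satisfies (6) for every protocol. Hence every protocol has worst-case expected excess risk at least
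$$c_1(n+1)^{-1/2}.\tag{7}$$

*Proof of Proposition 1.* We follow Assouad's method, with a prior on problems indexed by hidden signs.

**Step 1: a law with hidden correlations.** Let $\eta\le1/81$ be a small universal constant, fixed in Step 4. Put
$$\varepsilon_i=\eta/\sqrt{m_i},\qquad k_i=\lceil80s_i/\varepsilon_i\rceil .$$
Under (A), all teams form a single *group*. Under (B), each team is its own group. For every group $G$,
$$\sum_{i\in G}k_i\varepsilon_i^2\le80\eta+\eta^2\le1.\tag{8}$$

Given signs $\sigma_i\in\{\pm1\}^{k_i}$, define a law $Q_\sigma$ as follows. Draw a uniform sign $g$. Given $g$, draw vectors $\xi_i\in\{\pm1\}^{k_i}$, independently between groups. The vector $\xi_G=(\xi_i)_{i\in G}$ has density
$$\rho(\xi_G\mid g)=1+\frac g2\sin\Big(\sum_{i\in G}\varepsilon_i\langle\sigma_i,\xi_i\rangle\Big)\tag{9}$$
with respect to the uniform law. In the label type, set $y=-g$. In the expert type, let $y$ be an independent uniform sign, and let $z$ equal $y$ or $g$ according to an independent fair coin. Write $\omega$ for the collection of all these variables, including the coin.

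Each $\xi_G$ is marginally uniform. Also $\mathbb E[\xi_{ij}\mid g]=g\kappa_i\sigma_{ij}$, where $\kappa_i$ is $\frac12\sin\varepsilon_i$ times the product of the cosines $\cos\varepsilon_{i'}$ over all other coordinates of the group. By (8), this product is at least $1/2$. Thus $\varepsilon_i/5\le\kappa_i\le\varepsilon_i/2$, and
$$\Delta:=\sum_i\kappa_is_i\quad\text{satisfies}\quad\eta\Psi/5\le\Delta\le\eta/2.\tag{10}$$

**Step 2: the random problem.** Let $M=2^{\lfloor B/22\rfloor}$ and $\Omega=\{1,\dots,M^{20}\}$. Use inputs of the form $(b,x)$, where $b=(b',b'')\in\{1,\dots,M\}^2$ is a *block* and $x\in\Omega$. They fit in $B$ bits.

Draw $\sigma$ uniformly. Independently for each block, draw $\omega_b\sim Q_\sigma$ and a uniform pointer $x_b\in\Omega$. For each team, define a table by $F_i(b,x_b)=\xi_{b,i}$, all other entries being independent and uniform on $\{\pm1\}^{k_i}$. Set
$$\psi_v(b,x)=\begin{cases}F_i(b,x)/\sqrt{k_i},&v\in D_i,\ i\ge1,\\ z_b,&v\in D_0,\\0,&\text{otherwise.}\end{cases}$$
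Let $P$ be uniform on the $M^2$ labeled points $((b,x_b),y_b)$. The data are generated by drawing $n$ independent uniform blocks.

**Step 3: the risk.** Define
$$f=\sum_{i\ge1}\sum_{v\in D_i}\frac{\langle\theta_v,\xi_i\rangle}{\sqrt{k_i}},\qquad u=\sum_{v\in D_0}\theta_v,\qquad \bar R(\boldsymbol\theta)=\tfrac12\mathbb E_{Q_\sigma}(y-uz-f)^2,$$
where the term $uz$ is absent in the label type. The risk $R$ of the random problem is the empirical version of $\bar R$ over the $M^2$ blocks.

The residual $H-y$ is the inner product of $(1,(\theta_v/\sqrt{\alpha_v})_v)$ and $\mathbf x=(-y,(\sqrt{\alpha_v}\psi_v)_v)$, with agents of zero weight omitted. Both vectors have squared norm at most 2. So $\sup|R-\bar R|$ is at most the Frobenius distance between the empirical and true means of $\mathbf x\mathbf x^T$. This gives
$$\mathbb E\sup_{\boldsymbol\theta}|R-\bar R|\le2/M.\tag{11}$$

Let
$$\Gamma(\boldsymbol\theta)=\mathbb E_{Q_\sigma}[gf]=\sum_{i\ge1}\kappa_i\sum_{v\in D_i}\frac{\langle\theta_v,\sigma_i\rangle}{\sqrt{k_i}}.$$
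In the label type, $2\bar R=1+2\Gamma+\mathbb E_{Q_\sigma}f^2$. In the expert type,
$$2\bar R=\tfrac34+\tfrac12\Gamma+\big[(u-\tfrac12)^2+(u-\tfrac12)\Gamma+\mathbb E_{Q_\sigma}f^2\big].$$
The bracket is nonnegative, because $\Gamma^2\le\mathbb E_{Q_\sigma}f^2$.

Define $\boldsymbol\theta^\circ$ by $\theta_v^\circ=-\alpha_v\sigma_i/\sqrt{k_i}$ on $D_i$. In the expert type also take $u=1/2$, which is feasible since $\alpha(D_0)\ge1/2$. Then $\Gamma(\boldsymbol\theta^\circ)=-\Delta$. Coordinates within a group are uncorrelated, and groups are independent given $g$. Hence, at $\boldsymbol\theta^\circ$,
$$\mathbb E_{Q_\sigma}f^2\le\sum_is_i^2/k_i+\Delta^2\le\Delta/8 .$$
With $\chi=2$ in the label type and $\chi=1/2$ in the expert type, every $\boldsymbol\theta$ therefore satisfies
$$2\big(\bar R(\boldsymbol\theta)-\bar R(\boldsymbol\theta^\circ)\big)\ge\chi\big(\Gamma(\boldsymbol\theta)+\Delta\big)-\Delta/8.\tag{12}$$

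**Step 4: no hidden sign can be guessed.** Fix a coordinate $(i,j)$. Let Alice hold the rules and data of the agents in $S_i$, and let Bob hold the others. We claim that if they exchange at most $30Bm_i$ bits, after which Alice announces a sign $Z$, then
$$|\mathbb E[\sigma_{ij}Z]|\le1/30.\tag{13}$$
Including $Z$, the transcript has at most $K=31Bm_i$ bits.

Condition on all other coordinates of $\sigma$, and let $Q_+$ and $Q_-$ be the two remaining laws. For $t\in[-1,1]$, run the construction of Step 2 with the $\omega_b$ drawn independently from $\frac{1+t}2Q_++\frac{1-t}2Q_-$. This changes only the density (9) of the group $G$ containing team $i$. Call the new density $\rho_t$; it takes values in $[1/2,3/2]$.

The score $\varsigma=\partial_t\rho_t/\rho_t$ satisfies $|\varsigma|\le\varepsilon_i$, and
$$\frac d{dt}\mathbb E_tZ=\mathbb E_t[Z(\Xi_1+\Xi_2)].\tag{14}$$
Here $\Xi_1$ is the sum of $\varsigma(\omega_b)$ over the distinct blocks in Alice's data, and $\Xi_2$ is the sum over all other blocks.

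Under either (A) or (B), each team lies inside $S_i$ or is disjoint from it, and the teams inside belong to $G$. Write $\xi^{\rm in}$ for their vectors, $F^{\rm in}$ for their tables, and $\omega^{\rm out}$ for the rest of $\omega$. The law of $\xi_G$ does not depend on $t$, since it is uniform. The law of $\omega^{\rm out}$ does not depend on $t$ either, since $Q_+$ and $Q_-$ differ by flipping one coordinate of $\xi^{\rm in}$. Consequently,
$$\mathbb E_t[\varsigma\mid\xi_G]=0,\qquad\mathbb E_t[\varsigma\mid\omega^{\rm out}]=0.\tag{15}$$
We bound the two parts of (14) by revealing different information to the players.

*Alice's blocks.* In the label type, $\Xi_1$ is a sum of at most $Ta(S_i)\le m_i$ terms, which are independent and centered given the sampled blocks. Thus $|\mathbb E_tZ\Xi_1|\le\varepsilon_i\sqrt{m_i}$.

In the expert type, condition on:

- the common random string;
- all pointers $x_b$, all labels $y_b$, and the coins defining the $z_b$;
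- all tables of the group $G$;
- the first coordinates $b'_1,b'_2,\dots$ of Alice's sampled blocks.

Alice's input is now a function of the second coordinates $b''_l$, which are independent and uniform. They are independent of the signs $g_b$, the tables of the other groups, and Bob's sampled blocks. Give all of the latter to Bob; they determine his input.

If the $b'_l$ are distinct, the variables $U_l(b'')=\varsigma(\omega_{(b'_l,b'')})/\varepsilon_i$ are independent, and they are centered by (15). Lemma 2 then applies to $\Xi_1/\varepsilon_i$, with $q\le n$ and $L=M$. The $b'_l$ fail to be distinct with probability at most $n^2/M$. Since $Z$ is a function of the transcript,
$$|\mathbb E_tZ\Xi_1|\le\varepsilon_i\Big[\Big(\frac{8K}{\log M}+\frac{18n^2K}{M^{1/4}}\Big)^{1/2}+\frac{n^3}M\Big].\tag{16}$$

*The other blocks.* For a block $b$ outside Alice's data, let $\mathsf P_b$ be the conditional law of $\xi_b^{\rm in}$ given $\omega_b^{\rm out}$. Its density is at most 3, so the uniform law can be written as $\frac13\mathsf P_b+\frac23\mathsf P'_b$ for some law $\mathsf P'_b$.

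Generate each entry $F^{\rm in}(b,x)$ with $x\ne x_b$ in two stages. First *mark* $x$ with probability $1/3$. Then draw the entry from $\mathsf P_b$ if $x$ is marked, and from $\mathsf P'_b$ otherwise. Mark $x_b$ as well, and let $A_b$ be the marked set.

Given $A_b$ and $\omega_b^{\rm out}$, the pointer $x_b$ is uniform on $A_b$. It is also independent of the entries $F^{\rm in}(b,\cdot)$, which are independent with law $\mathsf P_b$ on $A_b$ and $\mathsf P'_b$ elsewhere. Now condition on:

- the common random string;
- Alice's sampled blocks and everything attached to them;
- $\omega_b^{\rm out}$ and $A_b$ for every other block.

Alice's input is a function of the remaining entries of $F^{\rm in}$. Bob's input is a function of the remaining pointers, his sampled blocks, and the independent uniform entries that fill his tables. Give him these variables. The two inputs are independent.

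For $x\in A_b$, the variables $U_b(x)=\varsigma(F^{\rm in}(b,x),\omega_b^{\rm out})/\varepsilon_i$ are independent, and they are centered by (15). Moreover, $\sum_bU_b(x_b)=\Xi_2/\varepsilon_i$. Chebyshev's inequality gives $\mathbb P\{|A_b|<|\Omega|/6\}\le8/|\Omega|$. Apply Lemma 2 with Bob as first player, $q\le M^2$ and $L=M^{20}/6$. This yields
$$|\mathbb E_tZ\Xi_2|\le\varepsilon_i\Big[\Big(\frac{8K}{\log M}+\frac{36K}M\Big)^{1/2}+\frac8{M^{16}}\Big].\tag{17}$$

We have $K/\log M\le Cm_i$. Also $K\le31B(n+1)$, $n\le2^{B/C_0}$ and $M\ge2^{B/22-1}$. So all the other terms inside the brackets of (16) and (17) are at most one when $C_0$ is large. Therefore (14) is at most $C\varepsilon_i\sqrt{m_i}=C\eta$ in absolute value, with $C$ independent of $\eta$. Since $\mathbb E[\sigma_{ij}Z]=\frac12(\mathbb E_1Z-\mathbb E_{-1}Z)$, a small enough $\eta$ gives (13).

**Step 5: conclusion.** Take $v\in D_i$ with $\alpha_v>0$. Put $o_j=\sqrt{k_i}\,\hat\theta_{v,j}/\alpha_v$, so that $\sum_jo_j^2\le k_i$. Let $\bar o_j$ be $o_j$ clipped to $[-1,1]$. Then $|o_j-\bar o_j|\le o_j^2/4$.

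Alice and Bob can simulate the network by exchanging the words sent across the cut. Alice can then announce a random sign with conditional mean $\bar o_j$. Stop the simulation, with an arbitrary announcement, if it would exceed $30Bm_i$ bits. By (13) and Markov's inequality,
$$|\mathbb E[\sigma_{ij}\bar o_j]|\le\delta_i:=\frac1{30}+\frac{\mathbb EK_i}{15Bm_i},$$
where expectations include the random problem. Averaging over $j$ gives
$$\frac{|\mathbb E\langle\hat\theta_v,\sigma_i\rangle|}{\sqrt{k_i}}\le\alpha_v\Big(\delta_i+\frac14\Big).$$

By (6) and (10), $\sum_i\kappa_is_i\delta_i\le\eta\Psi/20\le\Delta/4$. Hence $|\mathbb E\Gamma(\hat{\boldsymbol\theta})|\le\Delta/2$. By (11) and (12), the worst-case expected excess risk $\mathcal E$ of the protocol satisfies
$$\mathcal E\ge\frac\Delta{16}-\frac4M\ge\frac{\eta\Psi}{80}-\frac4M.\tag{18}$$

Inequality (18) also applies to the configuration used for (7), in which $\Psi=(n+1)^{-1/2}$. For $C_0$ large, this gives $\mathcal E\ge4/M$. Adding this to (18) proves the proposition with $c_1=\eta/160$. $\blacksquare$

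### Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds we use the theorem of Gomory and Hu [18].

*For every undirected capacitated graph there is a tree on the same vertices with the following property. For any two vertices, deleting a suitable edge of the tree path between them leaves two components that form a minimum cut between them in the graph.*

*The first sum in (1).* Add a vertex $0$, joined to each $v$ with capacity $Ba_v$. The minimum cut between $v$ and $0$ then has capacity $B\mu_v$. Root a Gomory–Hu tree at $0$, and let $S_v\ni v$ be the subtree realizing this cut. Set $\mathcal L=\mathcal V$, $D_0=\emptyset$ and
$$m_v=1+T\mu_v=1+Ta(S_v)+T\tau(S_v)/B.$$
This will give configurations of label type.

*The second sum in (1).* Root a Gomory–Hu tree of the original network at a weighted centroid $r$, so that each component left by deleting $r$ has weight at most $1/2$. For $v\ne r$, let $S_v\ni v$ be the subtree realizing $\lambda_{vr}$, and set $m_v=1+T\lambda_{vr}$. Since $\lambda_{vw}\ge\min(\lambda_{vr},\lambda_{wr})$, the second sum is at most $2\sum_{v\ne r}\alpha_v/\sqrt{m_v}$.

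Starting from the components, repeatedly merge two classes whose total weight is at most $1/2$. At most three classes remain. Let $\mathcal L$ be the class contributing most to $\sum_{v\neq r}\alpha_v/\sqrt{m_v}$, and set $D_0=\mathcal V\setminus\mathcal L$. Then $\alpha(D_0)\ge1/2$, and $S_v\subset\mathcal L$ for $v\in\mathcal L$. This will give configurations of expert type.

For at least one of the two constructions,
$$\Psi_0:=\sum_{v\in\mathcal L}\alpha_v/\sqrt{m_v}\ge\Phi_T/7 .$$
Fix that construction. An admissible protocol sends at most $T\tau(S_v)\le Bm_v$ bits across the cut $S_v$ in expectation, so (6) holds in the applications below. Teams of zero weight are discarded.

*(a)* Use the teams $\{v\}$, for $v\in\mathcal L$ with $m_v\le n+1$. Condition (A) holds because $m_v\ge N$. Proposition 1 gives $\mathcal E_T^*\ge c_1(\Psi_0-(n+1)^{-1/2})$. Adding (7) gives $\mathcal E_T^*\ge c_1\Psi_0/2$.

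*(b)* For $1\le m\le n+1$, let $\mathcal L_m=\{v\in\mathcal L:m_v\le m\}$. The sets $S_v$ are nested or disjoint, so the maximal ones among $\{S_v:v\in\mathcal L_m\}$ are disjoint and cover $\mathcal L_m$. Use them as teams under (B), with all $m_i=m$. Then
$$\mathcal E_T^*\ge c_1\alpha(\mathcal L_m)/\sqrt m .$$
By (7), this also holds for $m>n+1$.

It follows that the agents whose $m_v$ lies in a given interval $[2^j,2^{j+1})$ contribute at most $\sqrt2\,\mathcal E_T^*/c_1$ to $\Psi_0$. The agents with $m_v\ge4/\Psi_0^2$ contribute at most $\Psi_0/2$. The remaining agents occupy at most $\min\{\mathsf s,\,C\log(4/\Phi_T)\}$ intervals, which proves (b). $\blacksquare$

### Proof of Corollary 1

Give capacity $\tau/(N-1)$ to each link of a spanning tree. Then every $\lambda_{vw}$ with $v\ne w$ equals $\lambda=\tau/((N-1)B)$, and $\mu_v\ge\min(N,\lambda)$. Theorem 1 gives the upper bound.

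For the lower bound, (7) gives the first term. Put $m=1+6\tau T/(NB)$. If $m>n+1$, then (7) gives the second term as well. Otherwise, use the expert type under (B), with $\lfloor N/2\rfloor$ singleton teams, all $m_i=m$, and the remaining agents as $D_0$. Each bit crosses at most two of these cuts, so
$$\sum_i\mathbb EK_i\le2\tau T\le\lfloor N/2\rfloor Bm .$$
This is (6), and Proposition 1 gives the lower bound $c_1/(3\sqrt m)$.

For the last assertion, the second term being the larger one implies $m\le6n$. The proof of (18) uses the upper bound on $m_i$ only to bound the error terms in (16) and (17), so it remains valid for $m_i\le6n$ when $C_0$ is large. In that range, $4/M\le\eta\Psi/160$. The problems of this expert-type configuration therefore give the lower bound by themselves. If $m^{-1/2}\ge80/(\eta N)$, then every $k_i=1$, and all agents hold a single $\pm1$-valued expert. $\blacksquare$
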